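# Dueling Bandits: Banks Winners Are Beyond the Reach of Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Dueling bandit algorithms for the Copeland set and the uncovered set choose a candidate arm by maximizing a score, whereas the algorithm for the Banks set grows a whole trajectory of arms. We ask whether some better score could replace the trajectory, and show that no score of bounded order can. We construct tournaments on $K$ arms in which, for every score expressible with counting and $o(\ln K/\ln\ln K)$ variables, only an arbitrarily small fraction of the maximizers are Banks winners. This covers walk counts, PageRank, equilibrium probabilities, and Weisfeiler–Leman refinement of any fixed dimension. On the same tournaments, a learner that samples anonymous arms must hold $\Omega(\ln K/\ln\ln K)$ of them at once to avoid linear regret. Both bounds are tight up to the factor $\ln\ln K$. For the Copeland set, uncovered set and top cycle, two variables and two arms suffice.

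## 1 Introduction

In a dueling bandit problem, a learner repeatedly picks two of $K$ arms and sees a noisy comparison between them [2]. When no arm beats all the others, the target must be a more general set of winners, such as the Copeland set [3]. Ramamohan, Rajkumar and Agarwal [1] proposed the top cycle, the uncovered set and the Banks set [4] as further targets, and proved regret bounds of the same form for all four.

Their selection procedures, however, are not of the same form. For the Copeland set, the candidate maximizes its number of wins. For the uncovered set, it maximizes a count of short walks. Either score also finds a member of the top cycle. For the Banks set, the procedure starts from an arbitrary arm and keeps adding arms that beat all the earlier ones. *Is the trajectory necessary, or is there a score whose maximizers are always Banks winners?*

Earlier work excludes candidates one at a time. The Banks set can be disjoint from the Copeland set [5, 6], as in the Hudry tournament used in the experiments of [1], and from the Slater set [7]. The same question for the bipartisan set remained open until the example of Brandt and Grundbacher [8]. Computational hardness does not settle the matter: recognizing a *given* Banks winner is NP-complete [9], but finding *some* Banks winner is easy [10]. A general lower bound has to conceal all the winners at once, although every greedy trajectory ends in one.

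In this work, we prove such a bound. A single tournament defeats all scores of order up to $\Omega(\ln K/\ln\ln K)$, where the order is the number of arms a definition may refer to at once. It follows that no tournament solution contained in the Banks set is definable in fixed-point logic with counting, a language strong enough to solve linear programs [14]. The same tournament forces nearly the largest possible regret on any learner that holds few arms at a time. To our knowledge, no super-constant lower bound was known in either setting. Figure 1 summarizes the results.

| Target | Least order of a score whose maximizers always win | Slots needed for $o(T)$ regret, or for $O(\ln T)$ regret |
|---|---|---|
| Top cycle, uncovered set, Copeland set | 2 | 2 |
| Banks set, lower bound | $\Omega(\ln K/\ln\ln K)$ | $\Omega(\ln K/\ln\ln K)$ |
| Banks set, upper bound | $\lfloor\log_2(K+1)\rfloor+1$ | $\lfloor\log_2(K+1)\rfloor+1$ |

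Figure 1: Resources needed to find one winner. Order and slots are defined in Section 2.

## 2 Tournaments, Scores, and Slots

**Tournaments.** We write $u\succ v$ if $u$ beats $v$. A *chain* is a nonempty set of arms on which $\succ$ is transitive, and its *top* is the member that beats the others. A chain is *undominated* if no arm beats all its members. The *Banks set* $\mathrm{BA}(\mathcal T)$ of a tournament $\mathcal T$ consists of the tops of maximal chains, or equivalently the tops of undominated chains. The Copeland set consists of the arms with the most wins. It is contained in the uncovered set, which is contained in the top cycle.

We use the following standard *substitution property*. Suppose the arms are partitioned into blocks, and all edges between any two blocks point the same way. Then a Banks winner is a Banks winner of its own block, and its block is a Banks winner of the tournament on blocks. Indeed, take an undominated chain. An arm of the top's block that dominated the part of the chain in that block would dominate the whole chain. So would any arm in a block that beats all blocks met by the chain.

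Throughout, $\mathbb F$ is the field with three elements. To compare two distinct elements of $\mathbb F$ *cyclically* is to let $a$ beat $a+1$.

**Regret.** On trial $t$ the learner plays arms $(i_t,j_t)$, and $i_t$ wins with probability $P_{i_tj_t}$. Here $P_{ij}+P_{ji}=1$, and $P_{ij}\ne\frac12$ for $i\ne j$. The associated tournament has $i\succ j$ when $P_{ij}>\frac12$. We use the regret measures of [1], which lie in $[0,1]$ and vanish when both arms are winners.

For a tournament $\mathcal T$, let $\mathbf P^{\mathcal T}$ be the matrix with $P_{ij}=\frac34$ whenever $i\succ j$. Under this matrix, the average, strong and weak Banks regrets of a trial are at most $\frac14$. All three equal $\frac14$ if neither arm is a Banks winner.

**Scores.** A *score* assigns a real number to each arm of each tournament. Some restriction is needed, since the indicator of the Banks set is itself a score. We use the standard hierarchy from descriptive complexity [11, 13]. A *counting formula* is built from $=$ and $\succ$ using Boolean connectives and the quantifiers "there are at least $n$ arms $u$ such that". It may have any length and may reuse variables.

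**Definition 1 (Order of a score).** *Two arms of a tournament are $k$-equivalent if they satisfy the same counting formulas with at most $k$ variables. A score has order at most $k$ on $K$ arms if it is constant on every $k$-equivalence class of every tournament on $K$ arms.*

Order 2 is already rich. Two 2-equivalent arms have equally many wins and losses against each class, so averaging over classes commutes with the adjacency matrix and its transpose. Hence walk counts of every length and PageRank have order 2. So does the unique equilibrium strategy of the tournament game, whose support is the bipartisan set [20]. In general, $k$-equivalence is the partition computed by $(k-1)$-dimensional Weisfeiler–Leman refinement [11].

**Slots.** The corresponding resource for a learner is the number of arms it can hold. Bounded arm memory has been studied for ordinary bandits and for noisy comparisons under a total order [19]. In our version the arms are anonymous. Without this restriction, a learner could write down the entire tournament by name.

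**Definition 2 ($k$-slot learner).** *A $k$-slot learner has $k$ initially empty slots. At each step it either refills a slot or plays a trial.*

- *A refill replaces the content of a slot with an independent uniformly random arm. The learner is told which slots now hold the same arm, but not the arm's name.*
- *A trial compares the arms in two nonempty slots, possibly the same slot, and reveals the outcome.*

*Refills incur no regret, and almost surely only finitely many precede each trial. The learner knows $K$, may randomize, and remembers everything it has observed.*

## 3 A Generic Lower Bound from Hidden Colorings

We show that both lower bounds follow from a coloring $\chi:V\to\mathbb F$ of the arms that satisfies two conditions. The first says that one color contains no winner. The second says that the colors cannot be told apart by looking at $k$ arms at a time. It uses the following form of Hella's bijective pebble game [12].

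**Definition 3 ($k$-symmetry).** *A $k$-symmetry of a tournament on $V$ is a nonempty family $\mathcal I$ of injective, edge-preserving maps from sets of at most $k$ arms into $V$, with two properties. It is closed under restriction. For each $f\in\mathcal I$ defined on fewer than $k$ arms, there is a permutation $\pi$ of $V$ such that $f\cup\{u\mapsto\pi(u)\}\in\mathcal I$ for all $u\in V$.*

**Definition 4 (Exclusion condition).** *The coloring $\chi$ satisfies the exclusion condition if no Banks winner has color $1$.*

**Definition 5 ($k$-rotation condition).** *The coloring $\chi$ satisfies the $k$-rotation condition if there is a $k$-symmetry all of whose maps $f$ satisfy $\chi(f(u))=\chi(u)+1$ on their domains.*

The consequences are as follows (proof in Appendix A).

**Theorem 6 (Generic lower bound).** *Suppose a tournament on $V$ has a coloring satisfying the exclusion and $k$-rotation conditions. Let $n\ge1$ and $K\ge|V|^n$. Then there is a tournament $\mathcal T$ on $K$ arms such that:*

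*(a) Banks winners make up at most a fraction $(2/3)^n$ of each $k$-equivalence class.*

*(b) For every $k$-slot learner run on $\mathbf P^{\mathcal T}$ and every $t$, each of $i_t$ and $j_t$ is a Banks winner with probability at most $(2/3)^n$. This holds even if the learner knows $\mathcal T$.*

## 4 Tournaments That Conceal Their Banks Sets

The construction has three parts. We start from linear equations that look solvable locally but are far from solvable. We then build a core tournament whose arms carry partial assignments, and in which the exclusion condition holds once a total assignment is fixed. Finally, a gadget forces every undominated chain to fix a total assignment, without any single arm revealing it.

### 4.1 Locally Solvable Equations

Equations of this kind are a standard source of lower bounds [11, 15, 16]. Appendix B proves the version we need. Let $m$ be sufficiently large, $d=\lceil4\log_2m\rceil$, and $\beta=10^{-6}$.

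**Lemma 7.** *There are systems $A_cx=b_c$ for $c\in[m^4]$, called bundles, each consisting of $d$ equations in $x\in\mathbb F^m$ that involve only a set $X_c$ of at most $5d$ variables. There is also a family of partial assignments, called admissible, such that:*

*(i) Each $x\in\mathbb F^m$ satisfies at most $m$ bundles.*

*(ii) The empty assignment is admissible, and so is every restriction of an admissible assignment. An admissible assignment on $X$ has an admissible extension to every $X'\supseteq X$ with $|X'|\le\beta m$.*

*(iii) An admissible assignment whose domain contains $X_c$ satisfies bundle $c$.*

Call the elements of $\Lambda=[m^4]\times\mathbb F^d$ *labels*. For $s\in\mathbb F$ and $x\in\mathbb F^m$, put
$$\Lambda(s,x)=\{(c,\;A_cx+s\,b_c):c\in[m^4]\}.$$
If $s\ne s'$ and the sets $\Lambda(s,x)$ and $\Lambda(s',x')$ share a label with index $c$, then $(x-x')/(s'-s)$ satisfies bundle $c$. Therefore
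$$|\Lambda(s,x)\cap\Lambda(s',x')|\le m\qquad\text{whenever }s\ne s'.\tag{1}$$

### 4.2 The Core Tournament

We first define a tournament $\mathcal G$ on the tuples $(\tau,z,z',\lambda)\in\mathbb F\times\mathbb F^m\times\mathbb F^m\times\Lambda$. Such a vertex has label $\lambda$. It *accepts* the labels in $\Lambda(\tau,z)$ and *targets* the labels in $\Lambda(\tau+1,z')\setminus\{\lambda\}$.

There are at most $2^{4m}$ vertices. On any $N$ vertices there is a tournament with no chain longer than $2\log_2N+1$ [18]. So we can fix a tie-breaking tournament $\mathcal R$ on our vertices with no chain longer than $9m$. The edges of $\mathcal G$ are as follows.

- If $\tau(u')=\tau(u)+1$, then $u'\succ u$ if $u'$ accepts the label of $u$, and $u\succ u'$ otherwise.
- If $\tau(u')=\tau(u)$ and exactly one of the two targets the other's label, that one wins. All remaining pairs follow $\mathcal R$.

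The *core tournament* $\mathcal H$ has vertices $h=(s,\tau,z,z',c,\rho)$, where $s,\tau\in\mathbb F$, $z,z'\in\mathbb F^m$, $c\in[m^4]$ and $\rho\in\mathbb F^{X_c}$. The *image* of $h$ in $\mathcal G$ and the *color* of $h$ are
$$\bar h=\big(\tau,z,z',(c,A_c\rho+s\,b_c)\big),\qquad\chi(h)=\tau-s.$$
Two vertices with different $s$ are compared cyclically by $s$. If $s$ agrees and the images differ, they are compared as their images are. Otherwise they differ only in $\rho$, and are compared cyclically at its first differing coordinate.

For $x\in\mathbb F^m$, let $\mathcal H_x$ be the subtournament of vertices with $\rho=x|_{X_c}$. For an admissible $y$ whose domain contains $X_c$, let
$$h^y=(s-1,\tau,z,z',c,\rho+y|_{X_c}).$$

**Theorem 8 (Properties of the core).** *(a) For every $x\in\mathbb F^m$, no Banks winner of $\mathcal H_x$ has color $1$.*

*(b) For every admissible $y$, the map $h\mapsto h^y$ is injective and edge-preserving where defined, and adds $1$ to the color. It permutes the vertices of each bundle on which it is defined.*

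The proof is in Appendix C. The purpose of targeting is to let a vertex with a new label dominate a chain that uses few labels. Tournaments in which chains confined to one part are dominated from another also underlie the disproof of Schwartz's conjecture by Brandt et al. [17], though their construction is different.

### 4.3 The Commitment Gadget

The gadget handles one variable. The symbol $\bot$ means that a vertex does not assign this variable, and we set $\bot+\sigma=\bot$.

**Theorem 9 (Commitment gadget).** *There is a set $\Omega$ of size $10\cdot3^{22}$ and a rule that picks a winner between $(\omega,\xi)$ and $(\omega',\xi')$, for all $\omega\ne\omega'$ in $\Omega$ and $\xi,\xi'\in\mathbb F\cup\{\bot\}$, with the following properties.*

*(a) Take any tournament on a set $V$ and any map $\xi:V\to\mathbb F\cup\{\bot\}$. Form a tournament on $\Omega\times V$ by comparing $(\omega,h)$ and $(\omega',h')$ as $h$ and $h'$ if $\omega=\omega'$, and by the rule applied to $(\omega,\xi(h))$ and $(\omega',\xi(h'))$ otherwise. If $(\omega,h)$ is a Banks winner, then for some $x\in\mathbb F$, $h$ is a Banks winner of the subtournament on $\{h'\in V:\xi(h')\in\{x,\bot\}\}$.*

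*(b) For $\sigma\in\mathbb F$, call a permutation $\gamma$ of $\Omega$ a $\sigma$-shift if $(\omega,\xi)\mapsto(\gamma\omega,\xi+\sigma)$ preserves the rule. Every $\omega\in\Omega$ is fixed by some $1$-shift.*

Appendix D gives the construction and proof. As in Woeginger's reduction [9], cyclic triangles limit what a chain can contain. The additional difficulty here is that *every* undominated chain must commit to a value, wherever its top lies.

### 4.4 The Full Construction

For a vertex $h$ of $\mathcal H$, let $\xi_j(h)=\rho_j$ if $j\in X_c$, and $\xi_j(h)=\bot$ otherwise. Define a tournament $\mathcal T_m$ on $\Omega^m\times V(\mathcal H)$ as follows. If the words $\alpha,\alpha'\in\Omega^m$ first differ at position $j$, compare $(\alpha,h)$ and $(\alpha',h')$ by the gadget's rule applied to $(\alpha_j,\xi_j(h))$ and $(\alpha'_j,\xi_j(h'))$. If $\alpha=\alpha'$, compare $h$ and $h'$ in $\mathcal H$. Give $(\alpha,h)$ the color $\chi(h)$.

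**Theorem 10 ($\mathcal T_m$ satisfies both conditions).** *This coloring satisfies the exclusion condition, and the $k$-rotation condition for $k=\lfloor\beta m/(5d+1)\rfloor$.*

The proof is in Appendix E. Combining it with Theorem 6 gives our main result.

**Corollary 11 (Lower bounds for the Banks set).** *For every $\epsilon\in(0,\frac12)$ there is $\kappa>0$ such that, for all sufficiently large $K$, some tournament $\mathcal T$ on $K$ arms has the following properties for every $k\le\kappa\ln K/\ln\ln K$.*

*(a) For every score of order at most $k$, at most a fraction $\epsilon$ of its maximizers in $\mathcal T$ are Banks winners.*

*(b) Every $k$-slot learner has expected Banks regret at least $(1-2\epsilon)T/4$ on $\mathbf P^{\mathcal T}$, for every horizon $T$ and for average, strong and weak regret.*

PROOF. For large $m$ we have $|V(\mathcal H)|\le3^{2m+2+5d}m^4\le e^{3m}$, so $\mathcal T_m$ has at most $e^{30m}$ vertices. Apply Theorems 6 and 10 with $n=\lceil\log_{3/2}(1/\epsilon)\rceil$ and $m=\lfloor\ln K/(30n)\rfloor$. The resulting $k$ is $\Omega(m/\ln m)$. For (a), the maximizers form a union of $k$-equivalence classes. For (b), each trial contains no Banks winner with probability at least $1-2\epsilon$. □

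**Corollary 12 (Refinements and selection procedures).** *Suppose $\emptyset\ne F(\mathcal T)\subseteq\mathrm{BA}(\mathcal T)$ for all $\mathcal T$. Then the indicator of $F$ has order $\Omega(\ln K/\ln\ln K)$, and $F$ is not definable in fixed-point logic with counting. In particular, this holds when $F(\mathcal T)$ is the set of arms that a selection procedure may return on input $\mathbf P^{\mathcal T}$, if the procedure satisfies both safety conditions of [1] for the Banks set.*

PROOF. The first claim follows from Corollary 11(a). On structures of each fixed size, a formula of fixed-point logic with counting is equivalent to a counting formula whose number of variables does not depend on the size [13]. This gives the second claim.

For an input $\mathbf U\ge\mathbf P$, the safety conditions allow an output $(i,j)$ only if both arms are winners, or if $i\ne j$ and $U_{ij}+U_{ji}\ge1+|P_{ij}-\frac12|$. The latter is impossible when $\mathbf U=\mathbf P$. □

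## 5 Nearly Matching Upper Bounds

Trajectories can be kept short by always adding an arm with the most wins among the remaining candidates. This familiar halving argument gives the upper bounds in Figure 1 (proof in Appendix F).

**Theorem 13 (Upper bounds).** *Let $L=\lfloor\log_2(K+1)\rfloor$.*

*(a) Some score of order at most $L+1$ has only Banks winners as maximizers.*

*(b) There is a $2$-slot learner with expected regret $O(\ln T)$ for the Copeland set, uncovered set and top cycle. There is an $(L+1)$-slot learner with expected regret $O(\ln T)$ for the Banks set. Neither learner knows $T$ or $\mathbf P$. The bounds hold for every $\mathbf P$, with constants depending on $\mathbf P$.*

## 6 Conclusion

We have shown that the Banks set differs from the other targets of [1] in a way that their regret bounds do not reveal. A winner of the other three can be found by considering two arms at a time, whereas a Banks winner requires almost logarithmically many.

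The result is asymptotic, and the constants in the construction are very large. A gap of $\ln\ln K$ also remains, because each core vertex assigns up to $O(\ln m)$ variables. Finally, Corollary 12 does not exclude a label-invariant refinement of the Banks set that is computable in polynomial time by methods outside fixed-point logic with counting.

## A Proof of Theorem 6

PROOF. The arms of $\mathcal T$ are the tuples in $V^n$, compared at their first differing coordinate, together with $K-|V|^n$ padding arms. Padding arms lose to all tuples and are ordered arbitrarily among themselves.

By the substitution property, every Banks winner is a tuple of Banks winners. Its vector of colors therefore lies in $\{0,2\}^n$.

Let $\mathcal I$ witness the rotation condition. For $j\in[n]$, let $\mathcal I_j$ consist of the maps on at most $k$ arms that fix padding arms and apply one $f\in\mathcal I$ to coordinate $j$ of each tuple. These maps are injective and edge-preserving, and $\mathcal I_j$ is closed under restriction. To extend a map on fewer than $k$ arms, restrict $f$ to the coordinates that occur and apply the resulting permutation to coordinate $j$. Thus $\mathcal I_j$ is a $k$-symmetry. Its maps add $1$ to entry $j$ of the color vector and leave the other entries unchanged.

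*(a)* Maps in a $k$-symmetry preserve all counting formulas with $k$ variables, by induction on the formula. In the quantifier step, at most $k-1$ variables are free. We restrict the map to their values, and the permutation $\pi$ then matches the witnesses on the two sides bijectively.

In particular, the permutation that $\mathcal I_j$ provides for the empty map preserves each $k$-equivalence class. This holds for every $j$, so the tuples in a class are spread equally over the $3^n$ color vectors. At most $2^n$ of these vectors belong to Banks winners.

*(b)* Fix $j$ and couple two runs of the learner that share their internal randomness. We maintain a map $f\in\mathcal I_j$ sending the content of each slot in the first run to its content in the second.

At a refill, restrict $f$ to the contents of the other slots and take the corresponding permutation $\pi$. Draw a uniform arm $u$, and give $u$ to the first run and $\pi(u)$ to the second. Both arms are uniform given the past, and the same slots coincide in both runs. At a trial, the two pairs have the same winning probability under $\mathbf P^{\mathcal T}$, so we give them the same outcome.

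The runs therefore make identical observations and decisions, and each has the correct law. If $i_t$ is a tuple in the first run, then in the second it is a tuple whose color vector is larger by $1$ in entry $j$. If it is a padding arm, it is the same in both runs. Hence the probability that $i_t$ is a tuple with a given color vector is the same for all $3^n$ vectors, and $\Pr(i_t\in\mathrm{BA}(\mathcal T))\le(2/3)^n$. The same argument applies to $j_t$. □

## B Proof of Lemma 7

PROOF. Write $|\cdot|$ for the number of nonzero entries of a vector.

*An expanding matrix.* Choose each row of $A\in\mathbb F^{20m\times m}$ as the sum of five independent uniformly random unit vectors. A set of $n$ rows involves $5n$ random indices. Call a draw a repeat if it equals an earlier draw among these. The probability that some set of $n$ rows has at least $2n$ repeats is at most
$$\binom{20m}{n}\,2^{5n}\left(\frac{5n}{m}\right)^{2n}\le\left(\frac{16000\,e\,n}{m}\right)^n.$$
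For $n\le2\beta m$ this is at most $10^{-n}$. So we can fix $A$ for which no such set exists with $1\le n\le2\beta m$.

Among any $n\le2\beta m$ rows, at least $5n-4n=n$ indices are then drawn exactly once. These indices cannot cancel in a linear combination with nonzero coefficients. Hence, for row vectors $\mu\in\mathbb F^{20m}$,
$$|\mu A|\ge|\mu|\qquad\text{whenever }|\mu|\le2\beta m.\tag{2}$$

*The bundles.* For uniform $b\in\mathbb F^{20m}$, Hoeffding's inequality shows that a fixed $x$ satisfies at least half of the equations $Ax=b$ with probability at most $e^{-10m/9}<3^{-m}$. Fix $b$ so that no $x$ does.

Form each bundle from $d$ independent uniformly random equations of $Ax=b$. A fixed $x$ satisfies a bundle with probability at most $2^{-d}\le m^{-4}$. It therefore satisfies $m$ or more bundles with probability at most $\binom{m^4}{m}m^{-4m}\le1/m!<3^{-m}$. Thus some choice of bundles satisfies (i).

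*Admissible assignments.* For $|X|\le\beta m$, let
$$Z_X=\{\mu:\ |\mu|\le\beta m,\ \operatorname{supp}(\mu A)\subseteq X\}.$$
If $\mu,\mu'\in Z_X$, then (2) gives $|\mu+\mu'|\le|(\mu+\mu')A|\le|X|\le\beta m$. So $Z_X$ is a subspace, and by (2) the map $\mu\mapsto\mu A$ is injective on it.

Call $y\in\mathbb F^X$ admissible if $(\mu A)y=\mu b$ for all $\mu\in Z_X$. Taking unit vectors for $\mu$ gives (iii). Restrictions are clearly admissible, and so is the empty assignment, because $Z_\emptyset=\{0\}$.

Finally, let $y$ be admissible on $X\subseteq X'$, where $|X'|\le\beta m$. Consider the linear functional $w\mapsto wy$ on $\mathbb F^X$ and the functional $\mu A\mapsto\mu b$ on $Z_{X'}A$. These two subspaces of $\mathbb F^{X'}$ intersect in $Z_XA$, where the functionals agree. They therefore have a common linear extension to $\mathbb F^{X'}$, which is an admissible extension of $y$. □

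## C Proof of Theorem 8

PROOF. *(a)* For each $s$, the map $h\mapsto\bar h$ identifies the part of $\mathcal H_x$ having that value of $s$ with the subtournament of $\mathcal G$ whose labels lie in $\Lambda^*=\Lambda(s,x)$. By the substitution property, it suffices to show that in this subtournament every chain $C$ whose top $v$ has $\tau(v)=s+1$ is dominated.

Let $C_i=\{u\in C:\tau(u)=s+i\}$ for $i=0,1,2$. By (1), each vertex of $C_0\cup C_1$ targets at most $m$ labels of $\Lambda^*$, and each vertex of $C_1$ accepts at most $m$ of them.

We first bound $|C_i|$ for $i\in\{0,1\}$. Mark each label of $\Lambda^*$ independently with probability $1/(m+1)$. Keep a vertex of $C_i$ if its own label is marked and none of its targets is. Each vertex is kept with probability at least
$$\frac1{m+1}\Big(1-\frac1{m+1}\Big)^m\ge\frac1{e(m+1)}.$$
No kept vertex targets the label of another, so $\mathcal R$ is transitive on the kept vertices, and there are at most $9m$ of them. Taking expectations gives $|C_i|\le9m\cdot e(m+1)\le30m^2$.

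Since $|\Lambda^*|=m^4>60m^3$, some $\lambda\in\Lambda^*$ is neither targeted by a vertex of $C_0$ nor accepted by a vertex of $C_1$. Consider the vertex $u=(s,x,z(v),\lambda)$.

- It beats all of $C_1$, because no vertex there accepts $\lambda$.
- It beats all of $C_2$, because $\tau(u)=(s+2)+1$ and $u$ accepts every label in $\Lambda^*$.
- Let $w\in C_0$. Since $v\succ w$, the vertex $v$ accepts the label of $w$. That label thus lies in $\Lambda(s+1,z(v))$, and it differs from $\lambda$ because $v\in C_1$. So $u$ targets the label of $w$, while $w$ does not target $\lambda$. Hence $u\succ w$.

Thus $u$ dominates $C$.

*(b)* By Lemma 7(iii),
$$A_c(\rho+y|_{X_c})+(s-1)b_c=A_c\rho+s\,b_c,$$
so $h^y$ and $h$ have the same image in $\mathcal G$. The map translates $s$ by a constant and, within each bundle, translates $\rho$ by a fixed vector. It therefore preserves the cyclic comparisons too, and permutes the vertices of each bundle. Lastly, $\chi(h^y)=\tau-(s-1)=\chi(h)+1$. □

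## D Proof of Theorem 9

The gadget has two stages. The first forces a chain to record three nonempty proper subsets of $\mathbb F$. Each subset singles out one value, namely its only element or its only non-element. The second stage forces the top of the chain to read one of these subsets in the way appropriate to its size.

### D.1 Construction

**Types.** There are ten types: $M_S$ for each $S\subsetneq\mathbb F$, and $N_S$ for each $S\subset\mathbb F$ of size two. For a type $\theta$, let $S(\theta)$ be its set, and fix an element $r(\theta)\notin S(\theta)$. When $S=\mathbb F\setminus\{r\}$, write $M^r$ and $N^r$ for $M_S$ and $N_S$.

A type with a larger set beats a type with a smaller set. The three types with $|S|=1$ are ordered arbitrarily. The six types with $|S|=2$ are compared by
$$M^r\succ N^r,\qquad M^r\succ M^{r+1},\qquad N^r\succ N^{r+1},\qquad N^r\succ M^{r\pm1}.$$
This tournament on types has two properties.

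- **(T1)** For $S\subsetneq\mathbb F$, the type $M_S$ beats every other type $\theta$ with $S(\theta)\subseteq S$.
- **(T2)** For each $M$-type, some $N$-type beats both it and every type it beats. If $|S|\le1$, any $N$-type works. For $M^r$, the type $N^{r-1}$ works.

**Coordinates.** Identify nine *levels* $l=1,\dots,9$ with the pairs $(g,r)\in\mathbb F^2$. The elements of $\Omega$ are the tuples
$$\omega=(a_1,e_1,\dots,a_9,e_9;\ g;\ \theta;\ p_0,p_1,p_2),$$
where $\theta$ is a type and all other coordinates lie in $\mathbb F$. The first eighteen coordinates form the *address*, and $g$ is the *selector*.

For $u=(\omega,\xi)$, define sets $B_l(u)\subseteq\mathbb F$ as follows. At a level $l=(g,r)$ whose first entry is the selector of $u$, put
$$B_l(u)=\begin{cases}\{p_r\}&\text{if }r\in S(\theta),\\ \{p_r+\xi\}&\text{if }r=r(\theta),\ \xi\ne\bot,\ \theta\text{ is an }N\text{-type},\\ \mathbb F\setminus\{p_r+\xi\}&\text{if }r=r(\theta),\ \xi\ne\bot,\ \theta\text{ is an }M\text{-type}.\end{cases}$$
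In all other cases, and at all other levels, put $B_l(u)=\mathbb F$.

**The rule.** Compare $u$ and $u'$ at the first coordinate where $\omega$ and $\omega'$ differ.

- If it is $a_l$, name the two so that $a_l(u')=a_l(u)+1$. Then $u$ wins if and only if $e_l(u')\in B_l(u)$.
- If it is $\theta$, use the tournament on types.
- Otherwise compare the two coordinates cyclically.

### D.2 Proof of Part (a)

PROOF. Let $C$ be an undominated chain with top $v=(\omega,h)$. Let $\alpha$ be the address of $v$, and $g$ its selector. A *cell* is the set of vertices with a given address and selector.

For any address $\alpha'$, a *level-$l$ writer for $\alpha'$* is a member of $C$ that agrees with $\alpha'$ on all levels before $l$ and has $a_l=a_l(\alpha')+1$. Let $W_l(\alpha')$ be the set of values of $e_l$ among these writers. Three writers with distinct values would form a cyclic triangle, so $W_l(\alpha')\ne\mathbb F$.

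Call a vertex $u$ with address $\alpha'$ *live* if it beats all writers for $\alpha'$, that is, if $W_l(\alpha')\subseteq B_l(u)$ for all $l$. Every cell contains a live vertex. To obtain one, take type $M_\emptyset$ and any element of $V$. At most one set $B_l$ then omits a value, and we can choose $p_{r(\theta)}$ to put this value outside $W_l(\alpha')$.

We will repeatedly use the following observation.

**(∗)** *Suppose $u$ is live and agrees with $u'$ on the first $n$ levels. If $w\in C$ differs from them within these levels and $u'\succ w$, then $u\succ w$.*

Indeed, let $l\le n$ be the first level where $w$ differs from them. If $w$ is a level-$l$ writer for the address of $u$, then $u\succ w$ because $u$ is live. Otherwise the outcome depends only on $w$ and on $(a_l(u),e_l(u))$, which $u'$ shares.

*Step 1: every $W_l(\alpha)$ is nonempty.* Suppose $W_l(\alpha)=\emptyset$, where $l=(g_0,r)$, and let $a=a_l(\alpha)$. The members of $C$ that agree with $\alpha$ before level $l$ then have $a_l\in\{a,a-1\}$. Let $E$ consist of those with $a_l=a-1$. Each $w\in E$ loses to $v$, so $B_l(w)\ne\mathbb F$, and hence $w$ has selector $g_0$.

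Let $\alpha'$ be the address of the top of $E$. If $E$ is empty, let $\alpha'$ be any address that agrees with $\alpha$ before level $l$ and has $a_l=a-1$. Take a live vertex $u$ in the cell $(\alpha',g_0-1)$. It beats:

- the members of $C$ that differ from $\alpha$ before level $l$, by (∗) with $u'=v$;
- the members that agree with $\alpha$ before level $l$ and have $a_l=a$, since they are writers for $\alpha'$;
- the members of $E$ with address $\alpha'$, by comparison of selectors;
- the remaining members of $E$, by (∗) with $u'$ the top of $E$.

So $u$ dominates $C$, a contradiction.

*Step 2: $v$ is a Banks winner among the live vertices of its cell.* Members of $C$ with address $\alpha$ have selector $g$ or $g+1$, since none of them beats $v$. At least one of them, say $w_0$, has selector $g+1$. Otherwise a live vertex in the cell $(\alpha,g-1)$ would beat them all, and would beat the rest of $C$ by (∗).

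Let $C'$ be the part of $C$ in the cell $(\alpha,g)$. At each level $l=(g,r)$ we have $B_l(w_0)=\mathbb F$, so $w_0$ beats all level-$l$ writers for $\alpha$. Every $u\in C'$ beats $w_0$, and so beats these writers by transitivity of $C$. At the other levels, $B_l(u)=\mathbb F$. Thus all members of $C'$ are live.

A live vertex of this cell beats every member of $C\setminus C'$, by (∗) or by comparison of selectors. It therefore cannot also dominate $C'$. This proves the claim.

*Step 3: the type of $v$.* Write $W_r=W_{(g,r)}(\alpha)$ for $r\in\mathbb F$. Each $W_r$ has one or two elements. Let $S^*=\{r:|W_r|=1\}$. Every live vertex of the cell has $S(\theta)\subseteq S^*$.

Suppose $S^*\ne\mathbb F$. A suitable choice of $p_0,p_1,p_2$ gives a live vertex of type $M_{S^*}$ in the cell. By (T1), it would dominate $C'$ unless $v$ itself has type $M_{S^*}$.

Suppose instead that $S^*=\mathbb F$. Suitable choices of $p_0,p_1,p_2$ give live vertices of all three $N$-types in the cell. By (T2), one of them would dominate $C'$ unless $v$ has an $N$-type.

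Thus, writing $r=r(\theta)$ for the type $\theta$ of $v$, either $\theta$ is an $M$-type and $|W_r|=2$, or $\theta$ is an $N$-type and $|W_r|=1$.

*Step 4: the committed value.* Consider the vertices $(\omega,h')$ with the same $\omega$ as $v$. Their sets $B_l$ agree with those of $v$, except possibly at level $(g,r)$. Such a vertex is live if $\xi(h')=\bot$. Otherwise it is live exactly when $p_r+\xi(h')\notin W_r$ in the $M$ case, and exactly when $p_r+\xi(h')\in W_r$ in the $N$ case.

In both cases a single value $x\in\mathbb F$ qualifies. So the live vertices with this $\omega$ are precisely those with $\xi(h')\in\{x,\bot\}$.

Within a cell, comparisons between different elements of $\Omega$ do not depend on $h'$. The substitution property, applied to the live vertices of the cell, now shows that $h$ is a Banks winner of $\{h':\xi(h')\in\{x,\bot\}\}$. □

### D.3 Proof of Part (b)

PROOF. Fix $\omega^*\in\Omega$, with selector $g^*$ and type $\theta^*$. Put $r^*=r(\theta^*)$, $l=(g^*,r^*)$ and $a^*=a_l(\omega^*)$. Define two maps on $\Omega$.

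- The map $\gamma_0$ adds $1$ to $e_l$ if $a_l=a^*+1$, and adds $1$ to $p_{r^*}$ if $a_l=a^*$ and $g=g^*$.
- The map $\gamma_1$ subtracts $1$ from $p_{r(\theta)}$, where $\theta$ is the type of its argument.

Each map translates some coordinates by amounts determined by earlier, unchanged coordinates. So each is a permutation that preserves the position of the first difference, the cyclic comparisons and the type comparisons. It remains to check the tests $e_{l'}(u')\in B_{l'}(u)$, where $a_{l'}(u')=a_{l'}(u)+1$.

Under $\gamma_0$, both sides of the test are translated by $1$ if $l'=l$ and $a_l(u)=a^*$. This includes the case $B_l(u)=\mathbb F$. In all other cases both sides are unchanged. Hence $\gamma_0$ is a $0$-shift.

Applying $\gamma_1$ while adding $1$ to $\xi$ leaves every $B_{l'}$ unchanged, because $r(\theta)\notin S(\theta)$. It also leaves every $e_{l'}$ unchanged. Hence $\gamma_1$ is a $1$-shift.

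The composition $\gamma_1\gamma_0$ is therefore a $1$-shift, and it fixes $\omega^*$. □

## E Proof of Theorem 10

PROOF. We first verify the exclusion condition. Let $(\alpha,h)$ be a Banks winner of $\mathcal T_m$, and apply Theorem 9(a) to positions $1,\dots,m$ in turn. After $j$ applications we have values $x_1,\dots,x_j$ such that $(\alpha_{j+1},\dots,\alpha_m,h)$ is a Banks winner of the similarly defined tournament on
$$\Omega^{m-j}\times\{h':\xi_i(h')\in\{x_i,\bot\}\text{ for all }i\le j\}.$$
For $j=m$ this says that $h\in\mathrm{BA}(\mathcal H_x)$. By Theorem 8(a), $\chi(h)\ne1$.

Next we verify the rotation condition. A *shift* means a $\sigma$-shift for some $\sigma$. The identity is a $0$-shift, and the values of $\sigma$ add under composition. Theorem 9(b) therefore implies:

**(†)** *If some shift sends $\omega$ to $\omega'$, then for every $\sigma\in\mathbb F$ some $\sigma$-shift does.*

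*The family $\mathcal I$.* Let $Q$ be a set of at most $k$ vertices. A *node of $Q$ at position $j\in[m]$* is a prefix of length $j-1$ of a word occurring in $Q$. It is *branching* if two words of $Q$ with this prefix differ at position $j$. There are at most $|Q|$ branching nodes.

Let $X(Q)$ be the union of the positions of the branching nodes and the sets $X_c$ for the bundles occurring in $Q$. Then $X(Q)$ is monotone in $Q$, and $|X(Q)|\le|Q|(5d+1)\le\beta m$.

Choose an admissible assignment $y$ on $X(Q)$. Choose also a shift $\gamma_\nu$ for each node $\nu$, subject to $\gamma_\nu$ being a $y_j$-shift whenever $\nu$ is a branching node at position $j$. These choices define a map on $Q$ by
$$f(\alpha,h)=(\hat\alpha,h^y),\qquad\hat\alpha_j=\gamma_{\alpha_1\cdots\alpha_{j-1}}(\alpha_j).\tag{3}$$
Let $\mathcal I$ be the family of all such maps. By Lemma 7(ii), it contains the empty map and is closed under restriction. Its maps add $1$ to the color.

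*The maps are injective and preserve edges.* For two vertices with the same word, this is Theorem 8(b). If the words first differ at position $j$, then so do their images. Their common prefix is branching, so it carries a $y_j$-shift. Since $\xi_j(h^y)=\xi_j(h)+y_j$ for both vertices, the outcome of the rule is unchanged.

*The maps extend.* Let $f$ be as in (3), with $|Q|<k$. Put $y^{(0)}=y$. For each $j\in[m]$, fix an admissible extension $y^{(j)}$ of $y$ to $X(Q)\cup\{j\}$. For $0\le j\le m$ and each bundle $c$, fix an admissible extension $y^{(j,c)}$ of $y^{(j)}$ obtained by adding $X_c$ to its domain. All these domains have size at most $k(5d+1)$, so the extensions exist.

A non-branching node at position $j$ is followed by only one letter in the words of $Q$. By (†), we can replace its shift with a $y^{(j)}_j$-shift that has the same value on that letter. This does not change $f$. Now every node of $Q$ at position $j$, branching or not, carries a $y^{(j)}_j$-shift. Give the identity to all prefixes that are not nodes of $Q$. Formula (3) then defines a permutation $\alpha\mapsto\hat\alpha$ of all of $\Omega^m$.

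For a word $\alpha$, put $j(\alpha)=0$ if $Q$ is empty or $\alpha$ occurs in $Q$. Otherwise let $j(\alpha)$ be the position of the longest node of $Q$ that is a prefix of $\alpha$. For $u=(\alpha,h)$, where $h$ has bundle $c$, define
$$\pi(u)=(\hat\alpha,h^{y'}),\qquad y'=y^{(j(\alpha),c)}.$$
The assignment $y'$ depends only on $\alpha$ and $c$. By Theorem 8(b), $\pi$ is therefore a permutation.

If $j(\alpha)=0$, adding $u$ to $Q$ creates no branching node. Otherwise the prefix of $\alpha$ at position $j(\alpha)$ is branching in $Q\cup\{u\}$, and no other node becomes branching. In both cases $y'$ has domain $X(Q\cup\{u\})$, and every branching node carries the shift that $y'$ requires. These choices define the map $f\cup\{u\mapsto\pi(u)\}$, which therefore belongs to $\mathcal I$. □

## F Proof of Theorem 13

PROOF. For a set $J$ of arms, let $D(J)$ be the set of arms that beat all of $J$. Define
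$$\phi_J(u)=\begin{cases}1+|\{w\in D(J):u\succ w\}|&\text{if }u\in D(J),\\0&\text{otherwise.}\end{cases}$$
A *greedy trajectory* starts from $J=\emptyset$ and adds a maximizer of $\phi_J$ as long as $D(J)\ne\emptyset$. Such a maximizer beats at least half of the other members of $D(J)$, so each step at least halves $|D(J)|+1$. The trajectory thus ends within $L$ steps, and its last arm is a Banks winner. Its first arm is a Copeland winner.

*(a)* Use the indicator of the set of last arms of greedy trajectories. For fixed $K$, the statement $\phi_J(u)=n$ is a counting formula that uses variables for $J$, one for $u$, and one more. The statement that $u$ is a maximizer needs no further variable: take a disjunction over $n$, and reuse the variable $u$ to say that no arm has a value above $n$. Each step has $|J|\le L-1$, and the final test $D(J)=\emptyset$ uses at most $L+1$ variables. So $L+1$ variables define the set.

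*(b)* Constants in $O(\cdot)$ may depend on $\mathbf P$. Suppose $J$ is held in slots and two more slots are free, and let $\delta\le\frac12$. We show how to find $\max\phi_J$ and a maximizer with error probability at most $\delta$, using $O(\ln(1/\delta))$ trials in expectation.

*Comparing two distinct arms.* Duel them until, after $n$ duels, the empirical winning frequency differs from $\frac12$ by more than $\sqrt{\ln(4n^2/\eta)/(2n)}$. By Hoeffding's inequality, this test errs with probability at most $\eta$ and has finite expected length.

*Evaluating $\phi_J(u)$.* Compare $u$ with each member of $J$. Then draw $n_0$ arms into the last slot, and test each for lying in $D(J)$ and losing to $u$. Estimate the number of such arms by rounding $K$ times the observed frequency. For suitable $n_0$ and $\eta$ depending only on $K$, this yields $\phi_J(u)$ with probability at least $\frac23$. A plurality vote over $O(\ln(1/\delta'))$ repetitions reduces the error to any $\delta'\le\frac12$.

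*Finding the maximum.* Draw $3K$ arms, evaluate each with error at most $1/(12K)$, and take the largest value. This is correct with probability at least $1-e^{-3}-\frac14>\frac23$. A plurality vote over $O(\ln(1/\delta))$ repetitions gives an estimate $\hat\phi$ with error at most $\delta/3$.

*Finding a maximizer.* Draw up to $n_1=\lceil K\ln(3/\delta)\rceil$ arms, evaluating each with error at most $\delta/(3n_1)$. Stop at the first whose evaluation equals $\hat\phi$, or at the last draw. The total error probability is at most $\delta$. If $\hat\phi$ is correct, each draw stops the search with probability at least $1/(2K)$. The expected number of draws is thus at most $2K+\delta n_1/3=O(1)$, and each costs $O(\ln(1/\delta))$ trials in expectation.

The learners work in epochs $n=0,1,\dots$, with $\delta_n=2^{-2^n}$. In each epoch, the Copeland learner calls this routine once with $J=\emptyset$, using two slots. The Banks learner builds a greedy trajectory, stopping when $\hat\phi=0$ or $|J|=L$. Its calls have $|J|\le L-1$, so $L+1$ slots suffice. Each learner then plays the last arm it selected against itself for $1/\delta_n$ trials, using any held arm if it selected none.

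The expected regret of epoch $n$ is $O(2^n)$ from the search and at most $L\delta_n\cdot(1/\delta_n)=L$ afterwards. An epoch $n\ge1$ can start within $T$ trials only if $2^{2^{n-1}}\le T$. Summing over these epochs gives $O(\ln T)$. Copeland winners lie in the uncovered set and the top cycle, so the first learner serves all three targets. □
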